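\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LCLIP}{\mathcal{L}_{\mathrm{CLIP}}^{(\theta)}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\srank}{srank}

\title{\bfseries Short Proofs of the Bounds Linking Exploration\\
and Loss of Plasticity in PPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents trained with Proximal Policy Optimization (PPO) can stop adapting to
new data, a failure known as Loss of Plasticity (LoP). Grieco, D'Elia,
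Caldarelli and Camoriano relate it to the standard deviation $\sigma$ of a
Gaussian policy. Their main theorem is a lower bound on the expected norm of
the minibatch gradient. We prove it in one chain of inequalities, from
H\"older's inequality and the variance of a scalar Gaussian. The hypotheses
are unchanged, and the bound improves by a factor $4\sqrt{2K_\theta}$, where
$K_\theta\geq1$ is their kurtosis constant. We also give short proofs of their
results on the sharpness and the approximate rank of the Hessian. A one-state
example shows that the new constant in the gradient bound is optimal for every
batch size.
\end{abstract}

\section{INTRODUCTION}
Policy gradient methods, from REINFORCE~\cite{williams} to Proximal Policy
Optimization (PPO)~\cite{ppo}, are standard tools of reinforcement learning
(RL). With continuous actions, they usually explore by adding Gaussian noise
of standard deviation $\sigma$ to the output of a network. The effect of
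$\sigma$ on the variance of REINFORCE is analyzed in~\cite{zhao}, and for
linear-quadratic control in~\cite{preiss,han}.

A separate line of work studies Loss of Plasticity (LoP), the decline of a
network's ability to learn as training goes on~\cite{dohare}. Its indicators
include large gradients, a sharp loss landscape and a Hessian of low
approximate rank~\cite{lyle,lewandowski}. Grieco et al.~\cite{grieco} bound all
three in terms of $\sigma$ for PPO. We take their gradient bound, Theorem~3.1,
as the main theorem, and we know of no proof of it other than theirs. That
proof evaluates the second moment of a noncentral Gaussian vector, passes to
the batch, obtains a tail estimate from the Paley--Zygmund inequality, and
integrates over the tail event.

The tail estimate can be avoided. H\"older's inequality bounds a first moment
directly in terms of the second and the fourth. This classical device goes back
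at least to Littlewood~\cite{littlewood}; see also Berger's fourth moment
method~\cite{berger}. The noncentral computation can be avoided too, since a
second moment is at least a variance, and a variance does not depend on the
mean.

\paragraph{Contributions}
Our statements are numbered as their counterparts in~\cite{grieco}. We provide:
\begin{itemize}[noitemsep,leftmargin=*,topsep=0pt]
\item A proof of the gradient bound in a few lines, under the original
hypotheses and with a better constant (Theorem~\ref{thm:grad}, proved in
Appendix~\ref{app:grad});
\item Short proofs of the remaining results of~\cite{grieco}, with a better
constant for the expected sharpness and an explicit threshold for the rank
collapse;
\item An example showing that the gradient bound is now tight.
\end{itemize}

\section{BACKGROUND}
\paragraph{Gaussian policies}
For $\theta=(\phi,\sigma)$ with $\phi\in\R^d$ and $\sigma>0$, let
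$\pi_\theta(\cdot|s)$ be the density of $\cN(\mu_\phi(s),\sigma^2I)$ on the
action space $\R^n$. All derivatives are taken in $\phi$. The mean
$\mu_\phi(s)$ is assumed differentiable, and twice differentiable wherever a
Hessian appears. Its Jacobian is $J=J_{\mu_\phi}(s)\in\R^{n\times d}$. We write
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and
operator norms.

\paragraph{Proximal Policy Optimization}
Fix earlier parameters $\theta_{old}=(\phi_{old},\sigma_{old})$, a clipping
level $\varepsilon>0$, and an advantage estimate $\hat A(s,a)$ that does not
depend on $\theta$. With $r_\theta=\pi_\theta(a|s)/\pi_{\theta_{old}}(a|s)$,
the objective for one sample is
\[
\LCLIP(s,a)=\min\bigl\{r_\theta\hat A,\
\mathrm{clip}(r_\theta,1-\varepsilon,1+\varepsilon)\hat A\bigr\}.
\]

\paragraph{Probability measures}
Pairs $(s,a)$ are drawn from the state-action distribution $\nu$ of
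$\pi_{\theta_{old}}$. The underlying decision process matters only through the
fact that, given $s$, the action has law
$\cN(\mu_{\phi_{old}}(s),\sigma_{old}^2I)$. As in~\cite{grieco}, the clipping
boundary
$\{r_\theta=1+\varepsilon,\hat A\geq0\}\cup
\{r_\theta=1-\varepsilon,\hat A\leq0\}$
is assumed $\nu$-null. Hence $g\coloneqq\nabla\LCLIP$ and
$H\coloneqq\nabla^2\LCLIP$ are defined almost surely.

\section{THEORETICAL ANALYSIS}
Both probabilistic bounds rest on one observation. The score
\[
\psi\coloneqq\nabla\log\pi_\theta(a|s)
=-\nabla\frac{\|a-\mu_\phi(s)\|^2}{2\sigma^2}
=\frac{J^\top(a-\mu_\phi(s))}{\sigma^2}
\]
is affine in $a$. So, given $s$, its component along any $v\in\R^d$ is a scalar
Gaussian with
\begin{equation}\label{eq:var}
\Var(v^\top\psi\mid s)=\omega^2\|Jv\|^2,
\qquad \omega\coloneqq\frac{\sigma_{old}}{\sigma^2}.
\end{equation}
The coordinate directions will give the gradient bound, and the top singular
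direction of $J$ will give the sharpness bound.

\subsection{Growth of the gradient norm}
\begin{thm}\label{thm:grad}
Let $(s_i,a_i)_{i=1}^N$ be i.i.d.\ with law $\nu$, and set $g_i=g(s_i,a_i)$ and
$\bar g=\frac1N\sum_{i=1}^Ng_i$. Suppose that
\begin{equation}\label{eq:K}
0<\E[\|\bar g\|^4]\leq K_\theta\,\E[\|\bar g\|^2]^2<\infty
\end{equation}
for some $K_\theta>0$, and that
$\kappa_\theta\coloneqq\E[\|g\|^2]/\E[\|\psi\|^2]$ is well defined and finite.
Then
\begin{equation}\label{eq:grad}
\E[\|\bar g\|]\geq\sqrt{\frac{\kappa_\theta}{K_\theta N}}\;
\frac{\sigma_{old}}{\sigma^2}\,\E[\|J\|_F^2]^{1/2}.
\end{equation}
\end{thm}

\paragraph{Proof sketch.}
H\"older's inequality reduces the claim to a bound on $\E[\|\bar g\|^2]$. The
cross terms of this second moment are nonnegative, and we drop them. What
remains is a multiple of $\E[\|\psi\|^2]$, which~\eqref{eq:var} bounds one
coordinate at a time. Appendix~\ref{app:grad} has the full proof.

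\medskip
Theorem~3.1 of~\cite{grieco} has the same hypotheses, and its conclusion
is~\eqref{eq:grad} with the right side divided by $4\sqrt{2K_\theta}$. By
Cauchy--Schwarz, \eqref{eq:K} forces $K_\theta\geq1$, so that theorem follows.

\subsection{Growth of the sharpness}
Let $\xi=(a-\mu_\phi(s))/\sigma$. Put $W=0$ where clipping is active, that is,
on $\{r_\theta>1+\varepsilon,\hat A\geq0\}\cup
\{r_\theta<1-\varepsilon,\hat A\leq0\}$, and $W=r_\theta\hat A$ elsewhere. We
use the decomposition of~\cite{grieco}, which Appendix~\ref{app:useful}
rederives:
\begin{equation}\label{eq:hess}
H=W\Bigl(\frac{G}{\sigma^2}+\frac{R}{\sigma}\Bigr),\qquad
G\coloneqq J^\top(\xi\xi^\top-I)J,\qquad
R\coloneqq\sum_{k=1}^n\xi^{(k)}\nabla^2\mu^{(k)}_\phi(s).
\end{equation}

\begin{thm}\label{thm:sharp}
Let $\chi_\theta,C_\theta>0$ satisfy
$\E[W^2\|G\|_\op^2]\geq\chi_\theta\E[\|G\|_\op^2]$ and
$\E[W^2\|R\|_\op^2]\leq C_\theta$. Then
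\[
\E[\|H\|_\op^2]\geq L_\theta\coloneqq
\max\Bigl\{0,\ \chi_\theta\frac{\sigma_{old}^4}{\sigma^8}\E[\|J\|_\op^4]
-\frac{C_\theta}{\sigma^2}\Bigr\}.
\]
\end{thm}

\paragraph{Proof sketch.}
Given $s$, the quadratic form $v^\top Gv/\sigma^2$ differs from
$(v^\top\psi)^2$ by a constant. Its variance is therefore at least
$2\omega^4\|Jv\|^4$. We maximize over unit vectors $v$ and separate $R$ by the
triangle inequality. Appendix~\ref{app:sharp} has the full proof, together with
that of the next statement.

\begin{cor}\label{cor:sharp}
If, in addition,
$0<\E[\|H\|_\op^4]\leq M_\theta\,\E[\|H\|_\op^2]^2<\infty$, then
$\E[\|H\|_\op]\geq\sqrt{L_\theta/M_\theta}$.
\end{cor}

In~\cite{grieco} these results are written with the spectral radius $\rho$, for
which $\rho(H^k)=\|H\|_\op^k$ and $\rho(JJ^\top)=\|J\|_\op^2$. Thus
Theorem~\ref{thm:sharp} is their theorem, and Corollary~\ref{cor:sharp}
improves their corollary by a factor $4\sqrt{2M_\theta}$, where
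$M_\theta\geq1$.

\subsection{Approximate rank of the Hessian}
For $0<\delta<1$, let $\srank^{(\delta)}$ of a nonzero matrix be the least $k$
such that its $k$ largest singular values make up more than a fraction
$1-\delta$ of the sum of all of them. Let $\lambda_j$ denote the $j$-th largest
eigenvalue. Fix a batch of $N$ pairs off the clipping boundary, index the
quantities of~\eqref{eq:hess} by the sample, and set
\[
\bar H=\frac1N\sum_{i=1}^NH_i,\qquad M_1=\sum_{i=1}^NW_iG_i,\qquad
M_2=\sum_{i=1}^NW_iR_i,\qquad q=\rank M_1.
\]

\begin{thm}\label{thm:rank}
If $M_1\neq0$, then $1\leq q\leq nN$, and
\begin{align}
\Bigl|\lambda_j(\bar H)-\frac{\lambda_j(M_1)}{N\sigma^2}\Bigr|
&\leq\frac{\|M_2\|_\op}{N\sigma}
&&\text{for all }j,\label{eq:eig}\\
\srank^{(\delta)}(\bar H)&\leq q
&&\text{whenever }\sigma d\,\|M_2\|_\op<\delta\|M_1\|_\op.\label{eq:srank}
\end{align}
In particular, as $\sigma\to0$ with $M_1$ and $M_2$ fixed, exactly $q$
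eigenvalues of $\bar H$ have order $\sigma^{-2}$, and
$\limsup_{\sigma\to0}\srank^{(\delta)}(\bar H)\leq q\leq nN$.
\end{thm}

\paragraph{Proof sketch.}
The matrix $M_1$ vanishes on the common kernel of the $N$ Jacobians, and
$N\sigma^2\bar H$ lies within $\sigma\|M_2\|_\op$ of it. Weyl's perturbation
inequalities give both estimates. Appendix~\ref{app:rank} has the full proof.

\subsection{Comparison with the original arguments}
For the main theorem we keep two steps of~\cite{grieco}: the formula for the
score, and the reduction of the batch second moment to that of one sample. Both
auxiliary lemmas of that proof disappear. The Paley--Zygmund lemma (their
Lemma~A.1), with its threshold and its integral over a tail event, gives way to
one use of H\"older's inequality. This change also accounts for the better
constant. The noncentral Gaussian computation (their Lemma~B.1) gives way
to~\eqref{eq:var}, so the shift $\mu_{\phi_{old}}-\mu_\phi$ is never tracked.
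No formula for the clipped gradient is needed.

For the sharpness, the separation of $R$ and the choice of direction are
theirs, and a variance replaces their expansion of noncentral fourth moments.
For the rank, the splitting into $M_1$ and $M_2$ is theirs, and the bound $nN$
is the usual count for Gauss--Newton matrices~\cite{botev,sagun}. Weyl's
inequalities replace their limit computations.

\begin{rmrk}
The matrices $M_1$ and $M_2$ depend on $\sigma$ through $W_i$ and $\xi_i$, so a
limit $\sigma\to0$ must specify what is held fixed. The proof in~\cite{grieco}
treats both matrices as constant, and the last sentence of
Theorem~\ref{thm:rank} states that convention explicitly. It applies, for
instance, when $\theta=\theta_{old}$ and $\phi,s_i,\xi_i,\hat A_i$ are fixed.
Estimates~\eqref{eq:eig} and~\eqref{eq:srank} hold at each $\sigma$ without any
convention.
\end{rmrk}

\section{EXAMPLES}
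Two exact computations show the reach of Theorem~\ref{thm:grad}. Neither is
used in the proofs.

\paragraph{Setup}
Take a single state, $n=d=1$, $\mu_\phi=\phi$ and $\theta=\theta_{old}$. Then
$J=1$, $r_\theta=1$, $\xi\sim\cN(0,1)$, $\psi=\xi/\sigma$ and $g=\hat A\psi$.

\paragraph{Tightness of the constant}
For $t\geq0$, let $\hat A=1/|\xi|$ when $|\xi|>t$, and $\hat A=0$ otherwise.
Then $\sigma g$ takes values in $\{-1,0,1\}$ and is nonzero with probability
$p=\mathbb{P}(|\xi|>t)$, so $\kappa_\theta=p$. For $N=1$ we may take
$K_\theta=1/p$, and both sides of~\eqref{eq:grad} equal $p/\sigma$. Equality is
thus attained for every value $K_\theta\geq1$.

Now fix any $N$ and let $p\to0$. Exactly one $g_i$ is nonzero with probability
$Np+O(p^2)$, and several are with probability $O(p^2)$. Since
$|N\sigma\bar g|\leq N$, we get $\E[|N\sigma\bar g|^k]\sim Np$ for $k=1,2,4$.
The least admissible $K_\theta$ is then asymptotic to $1/(Np)$, and both sides
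of~\eqref{eq:grad} are asymptotic to $p/\sigma$. So for no batch size can the
right side be multiplied by a constant larger than $1$.

\paragraph{The role of $\kappa_\theta$}
Let $\hat A=a-\phi_{old}$, the exact advantage for the one-step reward $a$.
Then $g=\xi^2$, so $\E[|\bar g|]=1$ for every $\sigma$, while
$\kappa_\theta=3\sigma^2$. Han and Yang~\cite{han} note a similar cancellation
for exact baselines in linear-quadratic control. To deduce divergence
from~\eqref{eq:grad}, or from the original bound, one must therefore control
how the constants vary with $\sigma$.

\section{CONCLUSIONS}
The gradient bound of~\cite{grieco} follows, with its optimal constant, from
H\"older's inequality and the variance of the score. The same variance gives
the sharpness bound, and the rank bound is a perturbation estimate. These
arguments do not tell us when $\kappa_\theta$ and $\chi_\theta$ stay away from
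zero during training. That question depends on the advantage estimator and is
left for future work.

\appendix

\section{A USEFUL RESULT}\label{app:useful}
We verify~\eqref{eq:hess}, which Theorem~\ref{thm:grad} does not need. The
objective equals $\hat A\min\{r_\theta,1+\varepsilon\}$ if $\hat A\geq0$, and
$\hat A\max\{r_\theta,1-\varepsilon\}$ if $\hat A\leq0$. Off the clipping
boundary, it is thus locally constant in $\phi$ where clipping is active, and
locally equal to $r_\theta\hat A$ elsewhere. Differentiating
$\nabla r_\theta=r_\theta\psi$ gives $H=W(\psi\psi^\top+\nabla\psi)$. It
remains to substitute $\psi=J^\top\xi/\sigma$ and
$\nabla\psi=-J^\top J/\sigma^2+R/\sigma$.

\section{PROOF OF THEOREM~\ref{thm:grad}}\label{app:grad}
\begin{proof}
We may assume $\kappa_\theta>0$, so that both moments defining it are finite.
Let $X=\|\bar g\|$. H\"older's inequality with exponents $3/2$ and $3$,
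followed by~\eqref{eq:K}, gives
\begin{equation}\label{eq:holder}
\E[X^2]^3=\E[X^{2/3}X^{4/3}]^3\leq\E[X]^2\,\E[X^4]
\leq K_\theta\,\E[X]^2\,\E[X^2]^2 .
\end{equation}
Dividing by $\E[X^2]^2\in(0,\infty)$ gives the first step of the chain
\[
K_\theta\,\E[X]^2\;\geq\;\E[X^2]\;\geq\;\frac1N\E[\|g\|^2]
\;=\;\frac{\kappa_\theta}{N}\sum_{j=1}^d\E[\psi_j^2]
\;\geq\;\frac{\kappa_\theta\,\omega^2}{N}\,\E[\|J\|_F^2].
\]
The second step holds because $X^2=N^{-2}\sum_{i,k}g_i^\top g_k$ and, by
independence, $\E[g_i^\top g_k]=\|\E[g]\|^2\geq0$ for $i\neq k$. The equality
is the definition of $\kappa_\theta$. The last step holds because
$\E[\psi_j^2\mid s]\geq\Var(\psi_j\mid s)=\omega^2\|Je_j\|^2$,
by~\eqref{eq:var} for the coordinate vector $e_j$. Taking square roots
proves~\eqref{eq:grad}.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Condition on $s$ and choose a unit vector $v$ with $\|Jv\|=\|J\|_\op$.
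By~\eqref{eq:var}, $v^\top\psi$ has the law of $m+\tau Z$, where $m$ is a
constant, $\tau=\omega\|J\|_\op$ and $Z\sim\cN(0,1)$. Since
$v^\top Gv/\sigma^2=(v^\top\psi)^2-\|Jv\|^2/\sigma^2$,
\[
\frac{\E[\|G\|_\op^2\mid s]}{\sigma^4}
\geq\Var\Bigl(\frac{v^\top Gv}{\sigma^2}\Bigm|s\Bigr)
=\Var(2m\tau Z+\tau^2Z^2)\geq2\tau^4 .
\]
The last step uses that $Z$ and $Z^2$ are uncorrelated and $\Var(Z^2)=2$. Now
average over $s$ and use the two hypotheses:
\[
2\chi_\theta\,\omega^4\,\E[\|J\|_\op^4]
\leq\E\Bigl[\Bigl\|\frac{WG}{\sigma^2}\Bigr\|_\op^2\Bigr]
=\E\Bigl[\Bigl\|H-\frac{WR}{\sigma}\Bigr\|_\op^2\Bigr]
\leq2\,\E[\|H\|_\op^2]+\frac{2C_\theta}{\sigma^2}.
\]
Together with $\E[\|H\|_\op^2]\geq0$, this is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Apply~\eqref{eq:holder} to $X=\|H\|_\op$, with $M_\theta$ in place of
$K_\theta$. This gives $M_\theta\E[X]^2\geq\E[X^2]\geq L_\theta$.
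\end{proof}

\section{PROOF OF THEOREM~\ref{thm:rank}}\label{app:rank}
We use Weyl's inequalities~\cite[Sections~4.3 and~7.3]{horn}: if $P$ and $Q$
are real symmetric matrices of the same size, then their $j$-th largest
eigenvalues differ by at most $\|P-Q\|_\op$, and so do their $j$-th largest
singular values.

\begin{proof}
The nonzero matrix $M_1$ vanishes on $\bigcap_i\ker J_i$, which has codimension
at most $nN$. Hence $1\leq q\leq nN$. By~\eqref{eq:hess},
$P\coloneqq N\sigma^2\bar H=M_1+\sigma M_2$ is at distance
$\eta\coloneqq\sigma\|M_2\|_\op$ from $M_1$, which gives~\eqref{eq:eig}.

Likewise, each singular value of $P$ after the $q$-th is at most $\eta$. If
$\eta d<\delta\|M_1\|_\op$, these singular values sum to at most
\[
(d-1)\eta<\delta\|M_1\|_\op-\eta\leq\delta(\|M_1\|_\op-\eta)
\leq\delta\|P\|_\op .
\]
As $\|P\|_\op$ is itself a singular value, they make up less than a fraction
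$\delta$ of the total. Rescaling $P$ to $\bar H$ does not change this fraction,
so~\eqref{eq:srank} holds. The statements about $\sigma\to0$ follow
from~\eqref{eq:eig} and~\eqref{eq:srank}, because the symmetric matrix $M_1$
has exactly $q$ nonzero eigenvalues.
\end{proof}

\end{document}
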